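# Line Up, Then Shuffle: A Short Proof That Permutation Swapping Is Differentially Private

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bailie, Gong, and Meng proved that the Permutation Swapping Algorithm, a stylized version of the data swapping used in the 2010 U.S. Census, satisfies pure differential privacy subject to its invariants. This article gives a one-page proof of their theorem, with the same hypotheses and the same budget. Two data sets with equal invariants can be lined up, by sorting, so that they differ only by a rearrangement of one column within their unshared records. The theorem then reduces to a single inequality between consecutive weights, whose two sides are the two branches of the budget. As byproducts, we obtain an explicit budget for a class of unequal swap rates, and the exact worst-case budget when the largest nonconstant stratum has at least four records.

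**Keywords:** data swapping, differential privacy, invariants, derangements, statistical disclosure control

## Media Summary

Statistical agencies often protect respondents by shuffling the locations of a few randomly chosen households. One such procedure is known to carry a mathematical privacy guarantee. This article gives a short explanation of why: shuffles of two similar data sets can be paired so that paired shuffles produce the same result and have comparable chances of being drawn.

## 1. Motivations and Contributions

### 1.1. A Formal Guarantee for a Traditional Method

Data swapping (Dalenius & Reiss, 1982) protected the U.S. Decennial Censuses of 1990, 2000, and 2010. It publishes certain margins of the data, its *invariants*, without error. It therefore cannot satisfy differential privacy (DP) in the original form of Dwork et al. (2006).

Bailie, Gong, and Meng (2025), hereafter BGM, showed that a guarantee survives if one compares only data sets having the same invariants. Their main result, Theorem 1, gives an explicit budget for the Permutation Swapping Algorithm (PSA). The only earlier proof we know is their own (BGM, Appendix E), which has five auxiliary lemmas and two main tasks:

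1. It builds a permutation linking two data sets, by an induction that repairs the difference of their contingency tables one $2\times2$ submatrix at a time.
2. It maximizes a likelihood ratio over the feasible sizes of two derangements. This involves separate cases for low and high swap rates, and a second induction on derangement numbers.

### 1.2. What This Article Contributes

We prove the same theorem without the two inductions or the maximization (Section 3.2). Two observations make this possible.

First, the linking permutation can be read off from sorted lists of records. No argument about the cells of a contingency table is needed.

Second, no permutation moves exactly one record, so we may assign any weight we like to that size. With the right choice, it is enough to compare consecutive sizes, and one inequality covers every swap rate.

The surrounding strategy is due to BGM. We retain their factorization over strata, their cancellation of shared records, their pairing of permutations by composition, and their use of the derangement recurrence to control the probability of a permutation. Everything we need is proved below, apart from the textbook formula for the number of derangements.

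Section 3.3 and Appendix B give the two byproducts, neither of which is used in the main proof. Appendix A credits related ideas.

## 2. Differential Privacy Subject to Swapping Invariants

A *record* is a triple $(m,h,s)$, giving the values of the matching variables, the other holding variables, and the swapping variables. Each entry may be a vector, and an empty set of variables is represented by a constant. Records may describe persons, households, or any other unit.

A *data set* $x$ is a finite list of records. Its fully saturated contingency table $C(x)$ is the same list viewed as a multiset. The records with a given value of $m$ form a *stratum*.

The *swapping invariants* are the counts of each pair $(m,h)$ and of each pair $(m,s)$. Equivalently, they specify each stratum's multiset of $h$-values and its multiset of $s$-values. Given any domain $\mathcal X$ of data sets on the same variables, a *universe* $\mathcal D$ consists of all members of $\mathcal X$ with given values of the invariants.

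Two data sets in one universe have the same size. Their Hamming distance is the number of records left in either one after their shared records are canceled:
$$
d_{\mathrm{Ham}}(x,x')=\tfrac12\,|C(x)\ominus C(x')|,
$$
where $\ominus$ is the symmetric difference of multisets.

**Definition 1.** Write $\mathsf P_x$ for the output distribution of a mechanism on input $x$. The mechanism satisfies *$\varepsilon_{\mathcal D}$-DP subject to the swapping invariants* if
$$
\mathsf P_x(E)\le \exp\{\varepsilon_{\mathcal D}\,d_{\mathrm{Ham}}(x,x')\}\,\mathsf P_{x'}(E)
$$
for every universe $\mathcal D$, all $x,x'\in\mathcal D$, and every event $E$. An infinite budget $\varepsilon_{\mathcal D}$ imposes no condition.

Since $x$ and $x'$ can be interchanged, this is exactly the specification that BGM denote by $\varepsilon_{\mathcal D}$-DP$(\mathcal X,\mathscr D_{c_{\mathrm{Swap}}},d^r_{\mathrm{HamS}},D_{\mathrm{Mult}})$.

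## 3. An Elementary Analysis of Permutation Swapping

### 3.1. What Does the Algorithm Do?

The PSA has a *swap rate* $p\in[0,1]$. Independently in each stratum with at least two records, it proceeds as follows.

1. Select each record independently with probability $p$, starting over whenever exactly one record is selected.
2. Draw $\sigma$ uniformly from the permutations that move precisely the selected records.
3. Replace each record $(m,h_i,s_i)$ by $(m,h_i,s_{\sigma(i)})$.

It then releases the contingency table of the resulting data set. These steps treat rows symmetrically and the table ignores their order, so reordering the input does not change $\mathsf P_x$.

Call a stratum *constant* if all its records are identical. The invariants determine such a stratum completely, so it is the same throughout a universe. Let $b$ be the size of the largest nonconstant stratum, with $b=0$ if there is none. Then $b$ depends only on the universe.

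### 3.2. The Guarantee and Its Proof

**Theorem 1** (BGM, Theorem 1). *On any domain, the PSA satisfies $\varepsilon_{\mathcal D}$-DP subject to the swapping invariants, where, with $o=p/(1-p)$,*
$$
\varepsilon_{\mathcal D}=
\begin{cases}
0 & \text{if } b=0,\\[2pt]
\ln(b+1)-\ln o & \text{if } b>0 \text{ and } 0<p\le \frac{\sqrt{b+1}}{\sqrt{b+1}+1},\\[4pt]
\ln o & \text{if } b>0 \text{ and } \frac{\sqrt{b+1}}{\sqrt{b+1}+1}\le p<1,\\[4pt]
\infty & \text{if } b>0 \text{ and } p\in\{0,1\}.
\end{cases}
$$

The threshold on $p$ is the point at which $o^2=b+1$. The two middle cases therefore say that
$$
e^{\varepsilon_{\mathcal D}}=\max\Big\{o,\ \frac{b+1}{o}\Big\}. \tag{1}
$$

*Proof.* Fix $x,x'\in\mathcal D$, and suppose that $\varepsilon=\varepsilon_{\mathcal D}$ is finite. It suffices to show, for each output table $z$, that
$$
\mathsf P_x(z)\le e^{\varepsilon\Delta}\,\mathsf P_{x'}(z),\qquad\text{where }\Delta=d_{\mathrm{Ham}}(x,x'). \tag{2}
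$$
Across strata the probabilities multiply and the distances add, so we may prove (2) one stratum at a time. It holds for a constant stratum, which is the same in $x$ and $x'$. This covers $b=0$. We are left with a single stratum of $n$ records, where $2\le n\le b$ and $0<p<1$. Drop $m$ from the notation, and let $k(g)$ be the number of rows moved by a permutation $g$.

*Step 1: Line up the records.* List the $n-\Delta$ shared records first, in the same order in both data sets. Because $x$ and $x'$ have equal invariants, their remaining $\Delta$ records have equal multisets of $h$-values and equal multisets of $s$-values. Sort these remaining records by $h$. The two $h$-columns now agree, and the two $s$-columns differ by a rearrangement of their last $\Delta$ entries. That is, for some permutation $\rho$ fixing the first $n-\Delta$ rows,
$$
h_i=h'_i\quad\text{and}\quad s_i=s'_{\rho(i)}\qquad\text{for all } i.
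$$
Hence $(h_i,s_{g(i)})=(h'_i,s'_{\rho(g(i))})$ for every permutation $g$: applying $g$ to $x$ gives the same table as applying $\rho g=\rho\circ g$ to $x'$. Also, $g(i)$ and $\rho(g(i))$ differ for at most $\Delta$ values of $i$, so
$$
|k(g)-k(\rho g)|\le\Delta. \tag{3}
$$

*Step 2: Compare consecutive weights.* Let $d_k$ be the number of derangements (permutations without fixed points) of $k$ objects. To draw $g$, the PSA must select the $k(g)$ rows that $g$ moves and then pick the right derangement of them. Starting over affects only the normalizing constant. Thus, for either input,
$$
\mathsf P(\sigma=g)=c\,w_{k(g)},\qquad w_k=\frac{o^k}{d_k},\qquad c=\frac{(1-p)^n}{1-np(1-p)^{n-1}}. \tag{4}
$$
Since $k(g)$ is never $1$, we may reset $d_1$ from $0$ to $1$ without affecting these probabilities, and we do so from now on.

Then $d_0=d_1=d_2=1$. For $k\ge3$, the inclusion–exclusion formula $d_k=k!\sum_{j=0}^k(-1)^j/j!$ (Stanley, 2012, Section 2.2) gives $d_k=k\,d_{k-1}+(-1)^k$, with $d_{k-1}\ge1$. So $1\le d_k/d_{k-1}\le k+1$ for every $k\ge1$. By (1),
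$$
e^{-\varepsilon}\ \le\ \frac{o}{b+1}\ \le\ \frac{w_k}{w_{k-1}}\ \le\ o\ \le\ e^{\varepsilon}\qquad(1\le k\le n). \tag{5}
$$

*Step 3: Sum.* By (3), at most $\Delta$ unit steps lead from $k(g)$ to $k(\rho g)$. By (5), each step changes the weight by a factor between $e^{-\varepsilon}$ and $e^{\varepsilon}$. Therefore
$$
\mathsf P(\sigma=g)\le e^{\varepsilon\Delta}\,\mathsf P(\sigma=\rho g).
$$
Sum over all $g$ that produce $z$ from $x$. By Step 1, the corresponding $\rho g$ run exactly once through the permutations that produce $z$ from $x'$. This gives (2). $\square$

### 3.3. What if the Swap Rate Varies Between Records?

BGM (Appendix C.2) argue that the budget remains finite under unequal selection probabilities, but they do not calculate it. The proof above supplies a value when the probabilities are determined by the holding variables.

**Proposition 1.** *Suppose the probability of selecting a record is a fixed function of $(m,h)$, with odds in $[o_-,o_+]\subset(0,\infty)$. For $b>0$, the modified PSA satisfies Definition 1 with*
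$$
\varepsilon_{\mathcal D}=\ln\max\{o_+,\ (b+1)/o_-\}.
$$

*Proof.* The reduction to one stratum and Step 1 are unchanged. After Step 1, row $i$ has the same odds $o_i$ in both data sets. A permutation that moves precisely the rows in $A$ has probability proportional to $w(A)=\big(\prod_{i\in A}o_i\big)/d_{|A|}$. Adding a row to $A$ multiplies $w(A)$ by a factor between $o_-/(b+1)$ and $o_+$. The sets moved by $g$ and $\rho g$ differ in at most $\Delta$ rows, so Step 3 applies. $\square$

## 4. Discussion

Inequality (5) explains the shape of the budget. Moving one more record multiplies the weight of a permutation by the odds $o$, but spreads that weight over as many as $b+1$ times more derangements. The weight can thus rise by a factor of at most $o$, or fall by a factor of at most $(b+1)/o$. These two bounds are the two branches of Theorem 1.

The interpretation of the theorem is unchanged. It compares data sets within one universe and does not limit what the invariants themselves disclose. Also, Proposition 1 does not cover selection rules that depend on a household's swapping variables or on its neighbors, as those of the 2010 Census did.

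## References

Bailie, J., Gong, R., & Meng, X.-L. (2025). *A refreshment stirred, not shaken: Invariant-preserving deployments of differential privacy for the U.S. Decennial Census.* arXiv:2501.08449. (Theorem and appendix labels refer to the 2026 revision.)

Bailie, J., Gong, R., & Meng, X.-L. (2026). *Differential privacy meets invariant statistics: Some conundrums in quantifying trade-offs.* arXiv:2504.15246.

Chatzikokolakis, K., Andrés, M. E., Bordenabe, N. E., & Palamidessi, C. (2013). Broadening the scope of differential privacy using metrics. In *Privacy Enhancing Technologies.*

Cho, Y. H., & Awan, J. (2024). *Formal privacy guarantees with invariant statistics.* arXiv:2410.17468.

Dalenius, T., & Reiss, S. P. (1982). Data-swapping: A technique for disclosure control. *Journal of Statistical Planning and Inference, 6*(1), 73–85.

Diaconis, P., & Simper, M. (2021). *Statistical enumeration of groups by double cosets.* arXiv:2102.04576.

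Dwork, C., McSherry, F., Nissim, K., & Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography* (pp. 265–284).

Lafferty, R., & Roy, A. (2026). *A maximum entropy implementation of differential privacy under linear invariants.* arXiv:2607.22450.

Meehan, C., Roy Chowdhury, A., Chaudhuri, K., & Jha, S. (2022). Privacy implications of shuffling. In *International Conference on Learning Representations.* arXiv:2106.06603.

Simper, M. (2022). *Random transpositions on contingency tables.* arXiv:2208.10700.

Stanley, R. P. (2012). *Enumerative combinatorics* (Vol. 1, 2nd ed.). Cambridge University Press.

## Appendix A. Further Related Work

Shifting the noise to absorb a change in the input, as in Step 3, is the standard argument for the Laplace mechanism (Dwork et al., 2006). Meehan et al. (2022) calibrate a Mallows distribution on permutations in a similar way, to protect the order of a data sequence. Within each universe, Definition 1 is an instance of the metric privacy of Chatzikokolakis et al. (2013).

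Representing tables with fixed margins by permutations is classical; see Diaconis and Simper (2021) and Simper (2022). Step 1 applies that representation to the unshared records only.

Bailie et al. (2026) give a nontechnical account of the PSA's guarantee. Cho and Awan (2024) and Lafferty and Roy (2026) study DP under invariants with mechanisms based on additive noise.

## Appendix B. The Optimal Worst-Case Budget

BGM (Appendix F) exhibit universes on which the budget must be at least $\ln o$, and universes on which it must be at least $\frac12\ln(d_b/d_{b-2})-\ln o$. The second bound falls slightly short of Theorem 1. Taking the steps in (5) two at a time shows that their lower bounds give the exact worst case.

**Proposition 2.** *Let $0<p<1$ and $b\ge4$. Put $\beta=\sqrt{d_b/d_{b-2}}$ and $\lambda=\max\{o,\beta/o\}$. The budget in Theorem 1 can be replaced by $\ln\lambda$. For each such $b$, there is a domain with a universe on which no smaller budget is valid.*

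*Proof.* Let $r_k=d_k/d_{k-1}$, still with $d_1=1$. Then $r_1=r_2=1$, $r_3=2$, and $|r_k-k|=1/d_{k-1}\le\frac12$ for $k\ge4$. So $r_k$ is nondecreasing.

We also have $r_b\le r_{b-1}^3$. For $b=4$ this reads $9/2\le8$, and for $b\ge5$ it follows from $r_b\le r_{b-1}+2$ and $r_{b-1}\ge2$. Since $\beta^2=r_{b-1}r_b$, we obtain
$$
1\le r_{b-1}\le\beta,\qquad r_b\le\beta^{3/2},\qquad \lambda\ge\sqrt\beta\ge1.
$$

To rerun Step 3, let $j\le k\le b$ be the numbers $k(g)$ and $k(\rho g)$ in increasing order, and put $\ell=k-j\le\Delta$. We must bound both $w_k/w_j$ and $w_j/w_k$ by $\lambda^\Delta$. The first is at most $o^\ell\le\lambda^\Delta$. The second equals $r_{j+1}\cdots r_k/o^\ell$, which is $1$ if $\ell=0$. If $\ell\ge2$, then
$$
\frac{w_j}{w_k}\le\frac{r_{b-1}^{\ell-2}\,\beta^2}{o^\ell}\le\Big(\frac{\beta}{o}\Big)^{\ell}\le\lambda^\Delta.
$$
If $\ell=1$, then $\rho$ is not the identity, so $\Delta\ge2$ and
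$$
\frac{w_j}{w_k}\le\frac{\beta^{3/2}}{o}=\Big(\frac{\beta}{o}\Big)^{3/2}o^{1/2}\le\lambda^2\le\lambda^\Delta.
$$
Hence $\ln\lambda$ is a valid budget.

For sharpness, let $x$ be the single stratum with records $(h_i,s_i)=(i,i)$ for $1\le i\le b$. Obtain $x'$ by exchanging the first two $s$-values, and take any domain containing both. Here $\Delta=2$, and applying $g$ to $x$ gives the same table as applying $\rho g$ to $x'$, where $\rho=(1\,2)$.

Distinct permutations now produce distinct tables, so the likelihood ratio at this table is exactly $w_{k(g)}/w_{k(\rho g)}$. Choosing $g=\rho$ gives $w_2/w_0=o^2$. Choosing $g$ to fix rows $1$ and $2$ and derange the others gives $w_{b-2}/w_b=(\beta/o)^2$. Any valid budget therefore satisfies $e^{2\varepsilon_{\mathcal D}}\ge\lambda^2$. $\square$
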